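# WHEN DO DIFFERENCE COUNTS CERTIFY QUANTIZED COMPONENTS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The basis of a noise-free mixture of $n$ components with $M$ equally spaced levels can be read from the most frequent differences of its $M^n$ possible values, provided that the basis satisfies no small integer relation. We ask the converse question. If $M^n$ points have the right difference counts, must they be such a mixture? Call a basis $N$-separated if it satisfies no nontrivial integer relation with all coefficients below $N$ in magnitude. We prove that the answer is yes, for all $n$ and all $N$-separated bases, exactly when $N\ge M^M/(M-1)^{M-1}$, a threshold asymptotic to $eM$. The forward statement has the smaller exact threshold $N=M+1$. The separation assumed in earlier work, $2M-1$, is thus insufficient for the converse for every $M\ge2$. The converse rests on an isoperimetric inequality whose exponential rate is optimal for every separation and every prescribed frequency of the basis vectors.

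***Index Terms***— quantized components, matrix factorization, frequent differences, isoperimetric inequality, blind source separation

## 1. INTRODUCTION

A linear mixture of $n$ components with values in $\{0,\dots,M-1\}$ takes at most $M^n$ values, which form its *constellation*. Diamantaras, Papadimitriou and Goulianas [1] observed that, under a separation condition, the basis vectors and their opposites are the most frequent differences of the constellation. Each occurs $(M-1)M^{n-1}$ times.

An analyst usually faces the opposite situation: the counts are observed and the model is in doubt. The existence theorem [1, Theorem 2] assumes $M^n$ points, the correct counts and the separation condition. It then adds a fourth hypothesis, which says that the points split into progressions of length exactly $M$ along every basis vector. Do the first three hypotheses already imply the fourth?

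We show that, for every $M\ge 2$, they do not once $n$ is large. We also find the exact separation that repairs this. With that separation, the size of the set and $n$ difference counts determine all $M^n$ points up to translation. Finally, we find the exact separation needed for the original observation. The thresholds compare as follows.

| Separation $N$ | $M=2$ | $3$ | $4$ | $5$ | $8$ | general $M$ |
|---|---|---|---|---|---|---|
| Needed to find the basis | 3 | 4 | 5 | 6 | 9 | $M+1$ |
| Assumed in [1] | 3 | 5 | 7 | 9 | 15 | $2M-1$ |
| Needed to certify the model | 4 | 7 | 10 | 13 | 21 | $\lceil M^M/(M-1)^{M-1}\rceil$ |

Here "needed" refers to a guarantee that holds for all $n$ and all $N$-separated bases.

### 1.1. Relation to prior work

Identifiability of finite alphabet mixtures [2] and reconstruction from subset sums [3] both presuppose that the data follow the model. Our main question starts from an arbitrary set of points, which makes it isoperimetric.

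For a linearly independent basis the answer follows from the equality case of the Loomis–Whitney inequality [4]. Ellis, Friedgut, Kindler and Yehudayoff [5] proved a stable version of that inequality. These results need a coordinate system, and a basis with integer relations does not supply one. Such relations are unavoidable when the basis has rational entries and there are fewer sensors than components.

The closest work is in additive combinatorics. Suppose that each of $n$ vectors occurs at least $\gamma|U|$ times as a difference of a set $U$. Shkredov and Yekhanin [6, Theorem 3.1] showed that $\log|U|\ge c\gamma n$, for an absolute constant $c$, if the vectors are dissociated (2-separated in our terms). Lev [7, Theorem 2] obtained $|U|\ge4^{\gamma n}$ for independent elements of infinite order. Our problem requires the exact bound $M^n$ at $\gamma=1-1/M$, together with its equality case. Neither estimate reaches that bound for $M\ge3$.

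Some ideas in our proofs have precedents. Bounding the size of a graph through a stationary walk follows Alon, Hoory and Linial [8], and paths whose steps use different generators appear in [6]. Our extremal sets are unions of pieces that favour different directions, as in [7, Example 2], with carries between digits taking the place of finite subgroups.

## 2. PROBLEM FORMULATION

Let $M\ge2$, $\mathcal A_M=\{0,\dots,M-1\}$ and $C=[c_1,\dots,c_n]\in\mathbb R^{m\times n}$, with $m$ arbitrary. The constellation with basis $C$ and offset $b$ is
$$P(C,b)=\{Cs+b:\ s\in\mathcal A_M^n\}.$$
Let $U\subset\mathbb R^m$ be the finite, nonempty set of distinct observations. Put
$$r_U(v)=|\{x\in U:\ x+v\in U\}|,\qquad R=(M-1)M^{n-1}.$$
For $v\ne0$, $r_U(v)$ is the multiplicity of $v$ in the difference matrix of [1].

For an integer $N\ge2$, we call $C$ *$N$-separated* if
$$z\in\mathbb Z^n,\quad 0<\|z\|_\infty<N\quad\Longrightarrow\quad Cz\ne0. \tag{1}$$
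Equivalently, $C$ is injective on $\mathcal A_N^n$. Condition (6) of [1] asks that $C$ be injective on the nonzero differences of $\mathcal A_M^n$, which is the same as $(2M-1)$-separation.

We consider two problems.

**Detection:** For which $N$ does $N$-separation guarantee that $\pm c_1,\dots,\pm c_n$ are the most frequent nonzero differences of $P(C,b)$?

**Certification:** For which $N$ does $N$-separation guarantee that every set $U$ with $|U|=M^n$ and $r_U(c_1)=\dots=r_U(c_n)=R$ is a constellation?

There is no measurement noise. Logarithms are natural, $H$ denotes Shannon entropy and $I$ denotes mutual information.

## 3. ANALYSIS

We begin with detection.

**Theorem 1** *If $C$ is $(M+1)$-separated and $U=P(C,b)$, then $r_U(\pm c_i)=R$ for all $i$, and $r_U(v)<R$ for every other $v\ne0$. For every $n\ge3$ there is an $M$-separated basis whose vectors are not the most frequent differences.*

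PROOF. Let $Q=\mathcal A_M^n$, fix $v\ne0$, and let $B=\{s\in Q:Cs+v\in CQ\}$, so that $|B|=r_U(v)$. For $s\in B$ there is a unique $d(s)$ with $s+d(s)\in Q$ and $Cd(s)=v$. The points of $B$ with a given value $d$ form the box $Q\cap(Q-d)$. This box is proper, that is, different from $Q$, because $d\ne0$.

Call $s,s'$ neighbours if $\|s-s'\|_\infty\le1$. For neighbours in $B$, the vector
$$d(s)-d(s')=(s+d(s))-(s'+d(s'))-(s-s')$$
lies in the kernel of $C$ and has entries of magnitude at most $M$, so it is zero. Hence $B$ is a union of proper boxes, and points of different boxes are never neighbours.

We claim that any such union misses at least $M^{n-1}$ points of $Q$, with equality only if the missing set is a slice $\{s_i=t\}$. This is clear for $n=1$. For $n>1$ we use induction on the layers $\{s_n=t\}$.

Suppose that $B$ contains a whole layer. The layer lies in one box, which has the form $\{t_1\le s_n\le t_2\}$. A layer adjacent to this box is then entirely missing, and the claim follows.

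Otherwise the induction hypothesis applies in every layer, and each layer misses at least $M^{n-2}$ points. In the case of equality each layer misses exactly one of its own slices. Every $s\in B$ then has a neighbour belonging to $B$ in each adjacent layer. That neighbour shares a box with $s$, so the copy of $s$ in that layer also belongs to $B$. All layers therefore miss the same slice, which proves the claim.

Thus $r_U(v)\le R$. If equality holds, the boxes are the nonempty sets among $\{s_i<t\}$ and $\{s_i>t\}$, for some $i$ and $t$. The first forces $v=(M-t)c_i$ and the second forces $v=-(t+1)c_i$. Since $c_i\neq0$, only one is nonempty. So $t\in\{0,M-1\}$ and $v=\pm c_i$. The inequality $r_U(\pm c_i)\ge R$ is immediate.

For the last assertion take $c_i=M^{i-1}$. The constellation consists of $M^n$ consecutive integers when $b=0$. The difference $M^{n-1}-1$ is not a basis vector, and it is more frequent than $c_n$. ∎

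From now on $U$ is an arbitrary finite, nonempty set.

**Definition 1 (Runs)** *An $i$-run is a maximal progression $y,y+c_i,\dots,y+(k-1)c_i$ contained in $U$. For $x\in U$, let $K_i(x)$ be the length of the $i$-run through $x$, and let $j_i(x)\in\{0,\dots,K_i(x)-1\}$ be the position of $x$ in it. Write $j(x)=[j_1(x),\dots,j_n(x)]^T$.*

Probabilities and expectations involving $K_i$ refer to a uniform point of $U$. The number of $i$-runs per point is
$$\beta_i=1-\frac{r_U(c_i)}{|U|}=\mathbb E\,\frac1{K_i}. \tag{2}$$
The counts therefore fix only the harmonic mean of the run lengths. To learn more, we use a random walk that moves once in each direction and reflects at the ends of long runs.

**Definition 2 (Reflected walk)** *Let $X_0$ be uniform on $U$. Choose windows $W=(W_1,\dots,W_n)$ independently, each equal with probability $1/2$ to $\{1-\lceil N/2\rceil,\dots,\lfloor N/2\rfloor\}$ or to its negative. For $i=1,\dots,n$, suppose that $X_{i-1}$ has position $j$ in an $i$-run of length $k$.*

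- *If $k\le N/2$, let $X_i$ be a uniform point of this run.*
- *If $k>N/2$, choose $w$ uniformly in $W_i$ and let $X_i$ be the point of the run in position $\varphi(j+w)$. Here $\varphi$ has period $2k$, and $\varphi(t)=\varphi(-1-t)=t$ for $0\le t<k$.*

Put $\kappa=\log|U|-H(X_n\mid X_0,W)$ and
$$h_N(k)=\begin{cases}\log k,& k\le N/2,\\[2pt] \log N-\dfrac{N\log2}{2k},& k\ge N/2.\end{cases}$$

**Lemma 1** *Every $X_i$ is uniform on $U$, and $\kappa\ge I(X_0;X_n)\ge0$. If $C$ is $N$-separated, then*
$$\log|U|\ \ge\ \kappa+\sum_{i=1}^n\mathbb E\,h_N(K_i). \tag{3}$$

PROOF. Averaged over the window, $w$ has a symmetric law $\mu$. On a run with $k>N/2$, the probability of moving from $j$ to $j'$ is
$$\sum_{q\in\mathbb Z}\big[\mu(j'-j+2kq)+\mu(-1-j'-j+2kq)\big],$$
which is symmetric in $j,j'$. The move on a short run is also symmetric. So each $X_i$ is uniform, and $I(X_0;X_n)=\log|U|-H(X_n\mid X_0)\le\kappa$.

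Write $X_i-X_{i-1}=\delta_ic_i$. We always have $\delta_i\in W_i$. Indeed, on a short run $|\delta_i|\le N/2-1$. On a long run either $\delta_i=w$, or a reflection occurs and $|\delta_i|\le|w|-1\le N/2-1$.

Each window consists of $N$ consecutive integers. By (1), the variables $X_0$, $W$ and $X_n$ therefore determine the whole path. The chain rule gives
$$H(X_n\mid X_0,W)=\sum_{i=1}^nH(\delta_i\mid X_{i-1},W_i).$$
Since $X_{i-1}$ is uniform and independent of $W_i$, it remains to show that, for a fixed window, the entropy of a move averaged over a run of length $k$ is at least $h_N(k)$.

For $k\le N/2$ this entropy is $\log k$. For $k>N/2$, the $N$ numbers $j+w$ are distinct modulo $2k$, so $\varphi$ is at most two-to-one on them. The entropy is $\log N$ less $(2\log2)/N$ for each pair with a common image. Every such pair includes a value $j+w$ outside $\{0,\dots,k-1\}$. For a given $w$, at most $|w|$ positions $j$ produce such a value. The total loss over the $k$ positions is thus at most
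$$\frac{2\log2}{N}\sum_{w\in W_i}|w|\ \le\ \frac{2\log 2}{N}\cdot\frac{N^2}{4}=\frac{N\log2}{2}.$$
Dividing by $k$ completes the proof. ∎

The next construction shows that no better exponential rate is possible. It exploits carries: if $c_{i+1}=Nc_i$, then using all $N$ levels in direction $i$ joins many $i$-runs into one.

**Lemma 2** *Let $c_i=N^{i-1}$, an $N$-separated basis with $m=1$. Let $a_1,\dots,a_T\in\{1,\dots,N\}$ be a word in which the letters equal to $N$ are consecutive and do not fill the word. There is a number*
$$\beta^*\le\frac1T\Big(1+\sum_{t:\,a_t<N}\frac1{a_t}\Big)$$
*with the following property. For each $n$ there are $T$ sets of integers, each of size $(a_1\cdots a_T)^{\lceil n/T\rceil+1}$, such that their union $V$, after translation into distinct cosets of $\mathbb Z$, satisfies*
$$r_V(v)\le(1-\beta^*)|V|\quad\text{for all }v\in\mathbb Z\setminus\{0\},$$
*with equality for $v=c_1,\dots,c_n$.*

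PROOF. Let $n'=T(\lceil n/T\rceil+1)$. Repeat a cyclic shift of the word to obtain $a'_1,\dots,a'_{n'}$, put $a'_i=1$ for $i>n'$, and let
$$E=\Big\{\sum_i s_iN^{i-1}:\ 0\le s_i<a'_i\Big\}.$$
Given $i\geq1$, let $i'\ge i$ be the first index with $a'_{i'}<N$, and put $K=N^{i'-i}a'_{i'}$. The base-$N$ digits in positions $i,\dots,i'$ of a uniform element of $E$ form a uniform number in $\{0,\dots,K-1\}$.

Adding $v=uN^{i-1}$, where $N\nmid u$, adds $u$ to that number modulo $N^{i'-i+1}$. A proper interval in a cyclic group is not invariant under a nonzero translation. Hence $r_E(v)\le(1-1/K)|E|$, and equality holds for $u=1$.

Take the $T$ sets $E$ given by the $T$ cyclic shifts. If $i\le n$ then $i'\le n'$, and index $i$ meets each position of the word once. The average of $1/K$ over the $T$ sets is therefore a number $\beta^*$ that depends only on the word. For $i>n$, truncation at $n'$ can only decrease $K$, so the average is at least $\beta^*$.

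Finally, a letter $a_t<N$ contributes $1/a_t$ to $T\beta^*$. The letters equal to $N$ together contribute at most $N^{-1}+N^{-2}+\dots\le1$. ∎

Let $\Phi_N:[0,1]\to\mathbb R$ be the lower convex envelope of the points
$$(0,\log N)\quad\text{and}\quad(1/k,\log k),\quad k=1,\dots,N-1.$$
It is continuous and nonincreasing.

**Theorem 2 (Isoperimetric profile)** *If $C$ is $N$-separated, then*
$$\log|U|\ge\sum_{i=1}^n\Phi_N(\beta_i). \tag{4}$$
*Fix $N\ge2$ and $0<\beta\le1$. Over all $N$-separated bases, the smallest size of a set $U$ with $r_U(c_i)\ge(1-\beta)|U|$ for every $i$ is $\exp\big(n\Phi_N(\beta)+o(n)\big)$.*

PROOF. For integers $k\le N/2$ we have $h_N(k)\ge\Phi_N(1/k)$ by definition. For $k>N/2$, let $a=\lfloor N/2\rfloor\in[N/4,N/2]$. The concave function $t\log(N/t)$ equals $(N\log2)/2$ at both ends of this interval, so $a\log(N/a)\ge(N\log2)/2$. By convexity,
$$\Phi_N(1/k)\le\Big(1-\frac ak\Big)\log N+\frac ak\log a\le h_N(k).$$
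Now (2), (3) and Jensen's inequality give (4), and with it the lower bound on the smallest size.

For the upper bound take $0\le\beta'<\beta$. There is a probability vector $(p_1,\dots,p_N)$ with $\sum_{k<N}p_k/k=\beta'$ and $\sum_{k\le N}p_k\log k=\Phi_N(\beta')$. Apply Lemma 2 to a long word whose letter frequencies approximate the $p_k$. Then $\beta^*\le\beta$, and $\lim_{n\to\infty} n^{-1}\log|V|$ is as close to $\Phi_N(\beta')$ as we wish. Let $\beta'\to\beta$. ∎

The construction suggests where certification should fail. One direction with $N$ levels and $M-1$ directions with $M-1$ levels have about as many runs per point as $M$ directions with $M$ levels. The respective sizes are $N(M-1)^{M-1}$ and $M^M$. We therefore define
$$N_M=\frac{M^M}{(M-1)^{M-1}},\qquad 2M\le N_M<eM.$$
Above this value, even approximately correct counts force an approximate constellation.

**Theorem 3 (Approximate counts)** *Let $C$ be $N$-separated with $N>N_M$, and let $0\le\varepsilon\le1$. Suppose that*
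$$|U|\le e^{\varepsilon}M^n,\qquad\sum_{i=1}^n\max\{\beta_i-1/M,\,0\}\le\varepsilon.$$
*Then $|U\,\triangle\,P(C,b)|\le A_M\,\varepsilon M^n$ for some $b$, where $A_M$ depends only on $M$.*

PROOF. We may take $N=\lfloor N_M\rfloor+1$. All implied constants then depend only on $M$.

*Step 1: almost all points have all their runs of length $M$.* Put
$$\lambda=M(M-1)\log\frac M{M-1},\qquad \ell(k)=\log M+\lambda\Big(\frac1M-\frac1k\Big),$$
and let $g=h_N-\ell$. The function $\log k-\ell(k)$ is strictly convex in $1/k$ and vanishes at $k=M-1$ and $k=M$. It is therefore positive outside $[M-1,M]$. For $k\ge N/2$, the function $g$ is affine in $1/k$ and tends to $\log(N/N_M)$ as $k\to\infty$.

It follows that $g\ge0$ on the positive integers whenever $N\ge N_M$. Since here $N>N_M\ge2M$, the function $g$ is also bounded away from zero on the integers $k>M$. By (2) and (3),
$$\kappa+\sum_i\mathbb E\,g(K_i)\le\log\frac{|U|}{M^n}+\lambda\sum_i\Big(\beta_i-\frac1M\Big)\le(1+\lambda)\varepsilon. \tag{5}$$
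Consequently
$$|U|\ge e^{-\lambda\varepsilon}M^n,\qquad\kappa=O(\varepsilon),\qquad\sum_i\Pr(K_i>M)=O(\varepsilon). \tag{6}$$
The rest of the proof uses only (6), the hypotheses on $U$, and $N\ge2M$.

From (2),
$$\beta_i-\frac1M\ge\frac{\Pr(K_i<M)}{M(M-1)}-\frac{\Pr(K_i>M)}M,$$
so $\sum_i\Pr(K_i<M)=O(\varepsilon)$ as well. Call $x$ *regular* if $K_i(x)=M$ for every $i$. All but a proportion $O(\varepsilon)$ of the points are regular.

*Step 2: almost all pairs are close.* Call $(x,x')$ *close* if $x'-x=Cd$ for an integer vector $d$ with $\|d\|_\infty\le M-1$. Such a $d$ is unique. Let $q$ be the proportion of pairs in $U\times U$ that are not close.

The pair $(X_0,X_n)$ fails to be close with probability $p\le\sum_i\Pr(K_i>M)$. Recall the variational inequality $D(\mu\|\nu)\ge\mathbb E_\mu f-\log\mathbb E_\nu e^f$ for relative entropy. Apply it to the law of $(X_0,X_n)$ and the uniform law on $U\times U$, with $f=0$ on close pairs and $f=-1$ elsewhere. This gives
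$$\kappa\ge I(X_0;X_n)\ge-p-\log\big(1-(1-e^{-1})q\big)\ge-p+q/2.$$
Hence $q=O(\varepsilon)$. A similar device gives the linear dependence on $\varepsilon$ in [5].

*Step 3: run positions are consistent.* Let $(x,x')$ be a close pair of regular points, with $x'-x=Cd$. Suppose that $t=d_i-j_i(x')+j_i(x)$ is nonzero for some $i$.

Move $x$ and $x'$ independently along their $i$-runs. The $i$-th coefficient of their difference ranges over $\{t-M+1,\dots,t+M-1\}$. This interval contains $d_i$ but is not contained in $\{-M+1,\dots,M-1\}$, so it contains $M$ or $-M$. We obtain $y,y'\in U$ with $y'-y=Cd^*$, where $|d_i^*|=M$ and all other entries have magnitude at most $M-1$.

The pair $(y,y')$ is not close, and it cannot arise in this way from a different index $i$. Either event would give a nontrivial relation with coefficients of magnitude at most $2M-1<N$. So each non-close pair arises from at most $M^2$ pairs $(x,x')$.

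All but a proportion $O(\varepsilon)$ of the pairs in $U\times U$ therefore consist of regular points satisfying
$$x'-Cj(x')=x-Cj(x).$$
By averaging, we can fix $x$ so that this holds for all but $O(\varepsilon)|U|$ points $x'$. Those points lie in $P(C,b)$ with $b=x-Cj(x)$. Since $e^{-\lambda\varepsilon}M^n\le|U|\le e^\varepsilon M^n$, the theorem follows. ∎

We can now solve the certification problem.

**Theorem 4 (Certification threshold)** *Let $M\ge2$ and $N\ge2$.*

*(a) Suppose that $N\ge N_M$. If $C$ is $N$-separated, $|U|=M^n$ and $r_U(c_i)\ge R$ for every $i$, then $U=P(C,b)$ for some $b$.*

*(b) Suppose that $N<N_M$. For every sufficiently large $n$ there are an $N$-separated $C\in\mathbb R^{1\times n}$ and a set $U$ of $M^n$ real numbers such that*

- *$r_U(\pm c_i)=R$ for every $i$;*
- *$r_U(v)<R$ for every other $v\ne0$;*
- *$U$ is contained in no constellation with $n$ components, whatever the basis and offset.*

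PROOF. (a) If $N>N_M$, apply Theorem 3 with $\varepsilon=0$. Since $M$ and $M-1$ are coprime, $N=N_M$ occurs only for $M=2$, $N=4$. In that case (5) still holds with $\varepsilon=0$ and $g\ge0$. Thus $\kappa=0$, in whichever order the directions are taken.

Suppose that some run has length at least 3, and make its direction the last one. With positive probability $X_{n-1}$ is the first point of that run and $W_n=\{-1,0,1,2\}$. The last move then has probabilities $1/2,1/4,1/4$. Given $X_0$ and $W$, each endpoint is reached by only one path, so $X_n$ is not conditionally uniform on $U$. This contradicts $\kappa=0$.

Hence (6) holds with $\varepsilon=0$. As $N=2M$, the rest of the proof of Theorem 3 applies.

(b) It suffices to treat $N=\lceil N_M\rceil-1$. Since $N(M-1)^{M-1}<M^M$, there is a rational $p\in(1/M,1)$ with
$$\rho=N^p(M-1)^{1-p}<M.$$
Choose $T$ such that $pT$ is an integer and $(1-p)/(M-1)+1/T<1/M$. Apply Lemma 2 to the word consisting of $pT$ letters $N$ followed by $(1-p)T$ letters $M-1$. We obtain $\beta^*<1/M$ and $|V|=O(\rho^n)$.

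Put $r=(1-\beta^*)|V|$ and $J=\lceil R/r\rceil-1$, so that $1\le R-Jr\le r$. Take $J$ copies of each of the $T$ integer sets that make up $V$. For each $i$, take also $R-Jr$ copies of $\{0,c_i\}$. For large $n$, the total size of these pieces is at most
$$\frac{1-1/M}{1-\beta^*}\,M^n+2nr\ \le\ M^n-(n+2). \tag{7}$$
Add copies of $\{0\}$ until the total size is $M^n$. Translate each piece by its own real number, choosing these numbers so that, together with $1$, they are linearly independent over $\mathbb Q$. Let $U$ be the union.

Integer differences occur only within pieces. So $r_U(\pm c_i)=R$, and every other nonzero integer occurs at most $Jr<R$ times. A non-integer difference determines the ordered pair of pieces that produces it, so it occurs at most $|V|<R$ times.

Finally, $U$ contains $n+2$ points that are affinely independent over $\mathbb Q$. A constellation with $n$ components lies in an affine space of dimension at most $n$ over $\mathbb Q$, so it cannot contain $U$. ∎

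Because $2M-1<N_M$, part (b) shows that the fourth hypothesis of [1, Theorem 2] cannot be omitted for any $M$. Part (a) shows that it becomes redundant under $\lceil N_M\rceil$-separation.

The results apply to the following variant of the algorithm in [1]. It uses only single steps along the basis vectors, since longer steps can be ambiguous under $(M+1)$-separation.

**Algorithm 1 (Extraction by runs)**

1. *Form the set $U$ of distinct observations. Stop unless $|U|=M^n$.*
2. *Find all nonzero $v$ with $r_U(v)=R$. Stop unless they form exactly $n$ pairs $\pm c_1,\dots,\pm c_n$. Choose one vector from each pair.*
3. *Assign to each $x\in U$ the component vector $j(x)$. Return $C$ and $b=x-Cj(x)$ for any one $x$.*

By Theorem 1, the algorithm decomposes every complete constellation with an $(M+1)$-separated basis. The result is correct up to the order of the components and the reflections $s_i\mapsto M-1-s_i$. By Theorem 4(a), on arbitrary data that pass Steps 1 and 2, the output is a valid decomposition whenever the basis found is $\lceil N_M\rceil$-separated.

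## 4. WORKED EXAMPLES

Let $M=3$ and $C=[1,\ 4]$. This basis is 4-separated, but the relation $4c_1-c_2=0$ violates the condition of [1]. Its constellation is $U=\{0,1,2,4,5,6,8,9,10\}$, with the following counts.

| $v$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $r_U(v)$ | **6** | 5 | 4 | **6** | 4 | 3 | 2 | 3 | 2 | 1 |

The difference $2$ arises both as $2c_1$ and as $c_2-2c_1$. Its count still stays below $R=6$, as Theorem 1 requires.

For a false certificate under the condition of [1], let $M=2$, $N=3$ and $c_i=3^{i-1}$. The word $(3,3,3,1,1)$ gives the values $K=27,9,3,1,1$ in Lemma 2, so $\beta^*=67/135<1/2$. For $n=500$ we have $|V|=135\cdot27^{100}$ and $r=68\cdot27^{100}$. Inequality (7) becomes
$$68000\cdot27^{100}+502\le32^{100}/136,$$
which holds because $(32/27)^{100}>10^7$. Also $|V|<R=2^{499}$.

Thus there are $2^{500}$ real numbers whose most frequent nonzero differences are exactly $\pm1,\pm3,\dots,\pm3^{499}$, each occurring $2^{499}$ times. They admit no decomposition into 500 binary components. If the powers of 3 are replaced by powers of 4, the same counts force a constellation.

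## 5. CONCLUSIONS

For complete, noise-free data, finding a basis from difference counts and certifying the model from those counts have different separation thresholds. Uniformly in $n$, they are $M+1$ and $\lceil M^M/(M-1)^{M-1}\rceil$. Below the second threshold, carries between basis vectors allow sets with no quantized decomposition to reproduce the counts exactly. When $N>M^M/(M-1)^{M-1}$, certification also tolerates a small total deficit in the relative counts, with a constant independent of $m$ and $n$. We have not determined the smallest $n$ for which a false certificate exists, and additive measurement noise remains untreated.
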